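\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newcommand{\re}{{\mathbb R}}
\newcommand{\conv}{{\rm Conv}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}

\title{Stabilizing positive continuous-time systems by switching:\\ Time scales and the complexity of approximating the best rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the best exponential rate that can be reached, in continuous time, by switching in a polytope of $n\times n$ Metzler matrices with $m$ vertices. For every such polytope, a periodic signal of period $O(\eps^{-2\min(m,n)-1})$ comes within $\eps$ of the best rate. Some polytopes with $n=4m$ require period $\Omega(\eps^{-(m-1)})$, so each additional vertex can force an additional time scale.
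We then classify the problem of deciding stabilizability when the best rate is promised to be at least $\eps$ away from zero. With the vertices and $\eps$ written in unary, it is polynomial for fixed $n$, NP-complete for every fixed $m\ge2$, and PSPACE-complete in general. It remains in PSPACE for binary data and for polytopes given by linear inequalities. For the latter we prove an optimal inapproximability result: if the matrices are nonnegative with norm at most one, so that the best rate lies in $[0,1]$, it is PSPACE-hard to tell a rate close to $0$ from a rate close to $1$. The reduction plays an interactive proof on nested time scales.
\end{abstract}

\section{Introduction}

A system that is unstable for every constant value of its parameters can sometimes be stabilized by varying them. The basic model is
\begin{equation}\label{eq-sys}
\dot x(t)=A(t)\,x(t),\qquad A(t)\in P=\conv\{A_1,\dots,A_m\}\subset\re^{n\times n},
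\end{equation}
where the measurable \emph{switching signal} $A(\cdot)$ is ours to choose. If $\Phi(T)$ denotes the transition matrix of \eqref{eq-sys}, the best rates over a finite and an infinite horizon are
\[
\lambda_T(P)=\min_{A(\cdot)}\frac1T\log\|\Phi(T)\|,\qquad
\lambda(P)=\lim_{T\to\infty}\lambda_T(P)=\inf_{T>0}\lambda_T(P).
\]
Some signal drives all initial conditions to zero exactly when $\lambda(P)<0$.

Vlassis and Jungers \cite{VJ} sorted the stability questions for polytopic systems into eight cases. Stabilizability of \eqref{eq-sys} by switching is the one they left open. They conjectured that it is NP-hard, suggested that it might be harder than the others, and called for the tractable cases to be identified. Their constructions use \emph{positive} systems, in which the $A_i$ are Metzler matrices (their off-diagonal entries are nonnegative). So does their motivating application, the scheduling of drugs against a mutating virus \cite{HCMB,BCV}.

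For this class we ask how long a good switching cycle has to be, and how hard it is to estimate the best rate. The second question has the following decision form.

\begin{problem}{\tt[Positive stabilizability with a margin]}\label{prob}
Given a rational polytope $P$ of Metzler matrices and a rational $\eps>0$, with the promise that $|\lambda(P)|\ge\eps$, is $\lambda(P)<0$?
\end{problem}

The polytope is given by its vertices unless we say otherwise. The data are \emph{unary} if all numerators and denominators, including those of $\eps$, are written in unary. Hardness for unary data cannot be blamed on very large rates or very small margins.

The closest algorithmic work is by Guglielmi, Laglia and Protasov \cite{GLP}, who bound $\lambda(P)$ for positive systems with concave polytopic Lyapunov functions. Their method performs well in practice, but its accuracy is analyzed under an irreducibility assumption and its termination is conditional. For products of max-plus matrices, the analogue of $\lambda$ can be approximated in exponential space \cite{CD,DGM}. On the negative side, stabilizability in discrete time is hard because a product of matrices can vanish \cite{TB,JM}. Detecting this is PSPACE-hard already for three zero-one matrices \cite[Lemma~4]{DGM}. In continuous time the transition matrices are invertible, and the hardness results we know of for switching concern stability. Asymptotic stability is NP-hard to decide \cite{GO}, and uniform stability is undecidable, even for positive systems \cite{SLL}.

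Our results are collected in Table~\ref{tab}. They show that in continuous time the number of vertices governs the difficulty, because it bounds the number of nested time scales that a good signal needs. With few vertices, cycles of polynomial length suffice, and the conjectured NP-hardness is the exact answer for Problem~\ref{prob}. With many vertices, the time scales can simulate the rounds of an interactive proof, and the problem becomes PSPACE-complete. The other three continuous-time problems of \cite{VJ}, posed with a margin for positive unary data, stay in NP or coNP (Section~\ref{sec-others}). We also treat polytopes given by inequalities, a variant raised in the conclusion of \cite{VJ}. Our hardness results apply a fortiori to the question without a margin. Our algorithms need both the margin and positivity.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
 & $n$ fixed & $m\ge2$ fixed & No restriction\\
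\hline
Sufficient period & polynomial & polynomial & exponential\\
\hline
Problem~\ref{prob} & in P & NP-complete & PSPACE-complete\\
\hline
Theorems & \ref{th-upper}, \ref{th-alg} & \ref{th-upper}, \ref{th-alg}, \ref{th-two} & \ref{th-upper}, \ref{th-alg}, \ref{th-pspace}\\
\hline
\end{tabular}
\caption{Results for Metzler polytopes given by vertices, with unary data.}\label{tab}
\end{table}

\paragraph{Conventions.}
Inequalities between vectors or matrices are entrywise, and $\|\cdot\|$ is the maximum norm or its induced matrix norm. For positive systems $\|\Phi\|=\|\Phi\one\|$, where $\one$ is the all-ones vector, so nothing is gained by letting the signal depend on the initial condition. A signal of period $T$ has \emph{rate} $T^{-1}\log\rho(\Phi(T))\ge\lambda(P)$, where $\rho$ is the spectral radius.

We call $P$ \emph{normalized} if its matrices are nonnegative and have norm at most $1$. In that case $0\le\lambda(P)\le1$. We have $\lambda(cP+bI)=c\lambda(P)+b$ for $c>0$, and a Metzler polytope whose norms are at most $H$ is normalized by passing to $(P+HI)/(2H)$.

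A signal $w$ of finite length $|w|$ has transition matrix $\Phi_w$. We write $\Phi_w[i,j]$ for its entry in row $j$ and column $i$, the weight carried from state $i$ to state $j$. If the matrices are nonnegative, then
\begin{equation}\label{eq-mono}
\Phi_w\ge I+\int A(t)\,dt\ge I .
\end{equation}
In particular, \emph{deleting time intervals from a nonnegative signal can only decrease its transition matrix}.

\section{The period of a near-optimal signal}

In this section we show that the period needed for accuracy $\eps$ is a power of $1/\eps$ whose worst-case exponent grows linearly with $\min(m,n)$.

\subsection{Upper bound}

\begin{theorem}\label{th-upper}
Let $P$ be normalized, let $d=\min(m,n)$, and let $\alpha\in(0,1]$ be a lower bound on the nonzero off-diagonal entries of its vertices. If $0<\eps\le1$ and
\[
T\ge(6n)^{5d+2}\,\eps^{-2d-1}\log(3n/\alpha),
\]
then $\lambda_T(P)\le\lambda(P)+\eps$. In particular, some signal of period $T$ has rate at most $\lambda(P)+\eps$.
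\end{theorem}

Put $K=\log(3n/\alpha)\ge1$. A \emph{schedule} is a piecewise constant signal of finite length whose values are vertices. By the standard chattering approximation, the transition matrix of any signal is a limit of transition matrices of schedules of the same length.

An edge $i\to j$, with $i\ne j$, is \emph{active} at time $t$ if $A(t)_{ji}>0$. The graph of a schedule consists of the edges that are active at some time, and its \emph{classes} are the strongly connected components of this graph. The \emph{depth} of a nonempty schedule is
\[
\min\{\text{number of vertices of $P$ used},\ n+1-\text{number of classes}\},
\]
and the empty schedule has depth $0$. For $0<\theta\le1$, we say that $u$ is a \emph{$(\theta,E)$-copy} of $w$ if it is obtained from $w$ by deleting time intervals, and
\[
|u|\ge\theta|w|-E,\qquad \Phi_u[i,j]\le e^E\,\Phi_w[i,j]^\theta\quad\text{for all }i,j .
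\]
Copies with the same $\theta$ can be concatenated. Their errors $E$ add up, with an extra $\log n\le K$ at each junction for the sum over the intermediate state.

\begin{lemma}\label{lem-copy}
Let $Q\ge2$ be an integer and $\Gamma=16n^3Q^2$. For every $\theta\in(0,1]$, a schedule $w$ of depth at most $k$ has a $(\theta,E)$-copy with
\[
E=4k\,\theta|w|/Q+n^2K\,\Gamma^k .
\]
\end{lemma}

\begin{proof}
We use induction on $k$. The empty schedule is trivial, so let $w$ be nonempty.

\emph{Pieces.} Call a segment of $w$ \emph{complete} if it has length at least $K$ and every class of $w$ is strongly connected by edges that are active in the segment for time at least $K$. Cut $w$, from left to right, into shortest complete segments and an incomplete remainder. These are the \emph{pieces}.

From any piece $v$ we can delete time at most $n^2K$ so that the depth becomes at most $k-1$. If $|v|\le K$, delete everything. Otherwise, by minimality or incompleteness, the edges that are active in $v$ for time more than $K$ fail to connect some class strongly. Delete all times at which any other edge is active. What remains is empty or has more classes than $w$, and in the latter case it also uses fewer vertices. By induction, for every $\theta'\in(0,1]$ the piece $v$ has a $\theta'$-copy with error
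\begin{equation}\label{eq-piece}
4(k-1)\theta'|v|/Q+2n^2K\,\Gamma^{k-1}.
\end{equation}

\emph{Bridges and windows.} Collect the complete pieces into consecutive batches of $n$, leaving fewer than $n$ over. For some residue modulo $Q$, the batches whose index has this residue have total length at most $|w|/Q$. Call them \emph{bridges}. There are at most $|w|/(nKQ)$ of them. By \eqref{eq-mono}, in a complete piece every nonempty proper subset of a class sends weight at least $\alpha$ to a new state of that class, and every state keeps weight at least $1$. Hence, across a bridge,
\begin{equation}\label{eq-bridge}
\Phi[i,j]\ge\alpha^n\ge e^{-nK}\qquad\text{whenever $i,j$ are in the same class.}
\end{equation}
The segments before, between and after the bridges are the \emph{windows}. Each has at most $nQ$ pieces. All but the first and the last, which may be empty, have length at least $n(Q-1)K\ge KQ/2$. For a window $W$ and a class $C$, put
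\[
g_C(W)=\max_{i,j\in C}\log\Phi_W[i,j].
\]

\emph{Weights.} Divide $[0,|w|]$ into $R=nQ$ equal intervals. \emph{Mark} the windows that, as closed intervals, contain one of the $R+1$ division points. This includes the first and the last window. Give each marked window the weight $\theta_W=\theta$. The other windows form at most $R$ \emph{groups}, according to the interval that contains them. In each group, choose weights $\theta_W\in[0,1]$ such that
\begin{equation}\label{eq-lp}
\sum_W(\theta_W-\theta)|W|=0,\qquad \sum_W(\theta_W-\theta)\,g_C(W)=0\quad\text{for every class }C .
\end{equation}
This system is feasible and has at most $n+1$ equations. We take an extreme solution, which has at most $n+1$ weights outside $\{0,1\}$. Call a window \emph{special} if it is marked or has such a weight. There are at most $R+1+R(n+1)\le4n^2Q$ special windows, and they contain at most $4n^3Q^2$ pieces.

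\emph{The copy.} Delete all bridges. In a special window $W$, replace each piece by its $\theta_W$-copy. Keep each other window if its weight is $1$, and delete it if its weight is $0$. Let $u_W$ be what is left of $W$, let $E_W$ be its error as a $\theta_W$-copy (zero if $W$ is not special), and let $u$ be the concatenation of the $u_W$. By \eqref{eq-lp},
\[
\theta|w|(1-1/Q)\le\sum_W\theta_W|W|\le\theta|w| .
\]
Together with \eqref{eq-piece}, this gives
\[
E':=\sum_WE_W\le4(k-1)\theta|w|/Q+12n^3Q^2\cdot n^2K\,\Gamma^{k-1}
\]
and $|u|\ge\theta|w|-\theta|w|/Q-E'\ge\theta|w|-E$. The number $N$ of windows of positive weight is at most $2\theta|w|/(KQ)+4n^2Q$.

\emph{Comparison.} Suppose $\Phi_u[i,j]>0$. Taking the largest term in the matrix product, we find states $i_W,j_W$ with
\begin{equation}\label{eq-route}
\log\Phi_u[i,j]\le NK+\sum_W\log\Phi_{u_W}[i_W,j_W].
\end{equation}
Here the first state is $i$, the last is $j$, each window starts where the preceding one ends, and $i_W=j_W$ in a deleted window. These states follow a walk in the graph of $w$, so they change class fewer than $n$ times. Call a group \emph{calm} if all its states lie in one class $C$. Define $h_W=g_C(W)$ for the windows of a calm group, and $h_W=\log\Phi_W[i_W,j_W]$ for all other windows.

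In $w$ we can collect the weight $e^{h_W}$ in every window, using the bridges to move within a class. The first and last windows are marked, so this route still goes from $i$ to $j$. By \eqref{eq-bridge},
\begin{equation}\label{eq-back}
\log\Phi_w[i,j]\ge\sum_Wh_W-|w|/Q .
\end{equation}

If $W$ is marked or belongs to a calm group, its term in \eqref{eq-route} is at most $E_W+\theta_Wh_W$. By \eqref{eq-lp}, we may replace $\theta_W$ by $\theta$ in the sum of these bounds. For any other window we claim that
\[
\log\Phi_{u_W}[i_W,j_W]\le E_W+\theta_W|W|+\theta h_W .
\]
If $h_W\ge0$, this follows from the bound $E_W+\theta_Wh_W$ and $h_W\le|W|$. If $h_W<0$, it follows from $\Phi_{u_W}\le\Phi_W$ and $h_W\le\theta h_W$. Fewer than $n$ groups are not calm, so by \eqref{eq-lp} their terms $\theta_W|W|$ add up to at most $n\theta|w|/R=\theta|w|/Q$. Combining these bounds with \eqref{eq-route} and \eqref{eq-back},
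\[
\log\Phi_u[i,j]-\theta\log\Phi_w[i,j]\le E'+4\theta|w|/Q+4n^2QK\le E. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-upper}]
For $\eta>0$, take a schedule $w$ with $|w|\ge T$ and $\log\|\Phi_w\|\le(\lambda(P)+\eta)|w|$. Its depth is at most $d$. Apply Lemma~\ref{lem-copy} with $\theta=T/|w|$, and truncate or extend the copy to length $T$. This multiplies the norm by at most $e^E$, so $T\lambda_T(P)\le(\lambda(P)+\eta)T+2E+\log n$. Letting $\eta\to0$,
\[
\lambda_T(P)\le\lambda(P)+8d/Q+3n^2K\,\Gamma^d/T .
\]
For $Q=\lceil16d/\eps\rceil\le17n/\eps$ we have $\Gamma\le(6n)^5\eps^{-2}$, and both error terms are at most $\eps/2$.
\end{proof}

Comparing matrix products after normalization by their length is an idea of Colcombet and Daviaud \cite{CD}, who proceed by induction on the factorization forests of Simon \cite{Simon}. What is particular to continuous time is \eqref{eq-mono}. It allows us to delete rarely used modes, and this is why the induction ends after $\min(m,n)$ steps.

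\subsection{Lower bound}

\begin{theorem}\label{th-lower}
For every $m\ge2$ there are a constant $c_m>0$ and $m$ Metzler matrices of size $4m$, with entries in $\{-1,0,1\}$, whose convex hull $P$ has the following property. We have $\lambda(P)=0$, and for all sufficiently small $\eps>0$, every periodic signal of rate at most $\eps$ has period at least $c_m\eps^{-(m-1)}$.
\end{theorem}

\begin{proof}
Let $k=m-1$, and let $\pi_0,\dots,\pi_k$ be the convex weights of the modes. Put $s_i=\pi_0+\dots+\pi_i$, $z_0=0$, and $z_i=2s_{i-1}-s_i$ for $i\ge1$. The system is block diagonal, with blocks
\[
F_i^\pm=\begin{bmatrix}\pm z_i&1-s_i\\ s_i&\mp z_i\end{bmatrix},\qquad i=0,\dots,k .
\]

The trace is zero, so $\lambda(P)\ge0$. Let $w_0$ be mode $0$ held for an integer time $N$. Let $w_i$ consist of $N$ repetitions of the following: $w_{i-1}$, and then mode $i$ held for time $|w_{i-1}|$. The signal $w_k$ splits into occurrences of $w_i$ and stretches of modes larger than $i$, all of length at least $N$. On $w_i$, the block $F_i^\pm$ is triangular, and the integral of $z_i$ over any interval has modulus at most $|w_i|/(2N)$. Its transition matrix therefore has norm at most $(1+|w_i|)e^{|w_i|/N}$. On a stretch of length $t$ of a larger mode, the norm is $1+t$. Letting $N\to\infty$ gives $\lambda(P)=0$.

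Now take a signal of period $T$ and rate at most $\eps$, and assume that $\eta:=2^{k+4}k\eps\le1/10$. A bar denotes the mean over a period. The spectral radius of a nonnegative matrix is at least each of its diagonal entries, so $|\bar z_i|\le\eps$. Since $s_k=1$, it follows that
\begin{equation}\label{eq-means}
\bar s_0\ge2^{-k}-\eps,\qquad \bar s_{k-1}\le(1+\eps)/2 .
\end{equation}
Thus, for $i<k$, the transition matrix of $F_i^\pm$ over a period is positive. Let $(p,q)$ be the solution that starts at its Perron vector, and put $r_i^\pm=\log(p/q)$. This function is periodic, and
\[
\gamma_i^\pm:=\frac{d}{dt}\log(pq)=(1-s_i)e^{-r_i^\pm}+s_ie^{r_i^\pm},\qquad
|\dot r_i^\pm\mp2z_i|\le\gamma_i^\pm .
\]
The sum $\gamma$ of these $2k$ nonnegative functions $\gamma_i^\pm$ has mean at most $4k\eps$.

Wherever $r_0^+>-1$ we have $s_0\le e\gamma$. By \eqref{eq-means}, the set where $r_0^+\le-1$ therefore has density at least $2^{-k}-12k\eps\ge2^{-k-1}$. By the maximal ergodic inequality, the set of times $t$ such that $\int_t^{t+L}\gamma>\eta L$ for some $L>0$ has density at most $\bar\gamma/\eta\le2^{-k-2}$. We can thus choose the origin of time so that
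\[
r_0^+(0)\le-1,\qquad\int_0^L\gamma\le\eta L\quad\text{for all }L>0 .
\]

We claim that $1-s_i\le\gamma$ on $[0,L_i]$ for every $i<k$, where $L_i=(2\eta)^{-i-1}$. It suffices to show that $\min(r_i^+,r_i^-)\le0$ on this interval. For $i=0$ this follows from $|\dot r_0^+|\le\gamma$.

Suppose the claim holds for $i-1$, and write $L=L_{i-1}$. On $[0,L]$ we have $s_i\ge1-\gamma$ and $z_i\ge1-2\gamma$, hence $\dot r_i^+\ge2-5\gamma$. There are times $t'\in[0,L/4]$ and $t''\in[3L/4,L]$ at which $\gamma\le4\eta<1/2$. At these times $s_ie^{r_i^\pm}\le\gamma<s_i$, so both $r_i^+$ and $r_i^-$ are negative. Consequently
\[
r_i^+(t')+r_i^-(t')\le r_i^+(t')\le r_i^+(t'')-L+5\eta L\le-L/2 .
\]
The derivative of $r_i^++r_i^-$ has modulus at most $\gamma$, so this sum is nonpositive on $[0,L/(2\eta)]$. This proves the claim.

If $T\le L_{k-1}$, the claim gives $\bar s_{k-1}\ge1-\eta$, contradicting \eqref{eq-means}. Hence $T>(2\eta)^{-k}$.
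\end{proof}

Nested words like $w_k$ also produce the fractional growth exponents of max-plus automata \cite{CDZ}. Here they cannot be avoided even by mixing the modes or by switching arbitrarily fast.

\section{Stabilizability with few vertices or few states}

\subsection{An algorithm}

Theorem~\ref{th-upper} bounds the horizon, but we still need a finite description of the signal. Averaging over a fixed time grid is not safe, because it can turn a zero entry of the transition matrix into a positive one, which may later be amplified exponentially. We let the trajectory choose the grid.

Let $P$ be normalized and $0<\gamma\le1$. A \emph{$\gamma$-chain} consists of vectors $x_0=\one,x_1,\dots,x_N$, numbers $h_s\ge0$ and matrices $B_s\in P$ such that
\begin{equation}\label{eq-chain}
(I+h_sB_s)\,x_{s-1}\le x_s\le(1+\gamma)\,x_{s-1},\qquad s=1,\dots,N .
\end{equation}
Its \emph{duration} is $h=\sum_sh_s$.

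\begin{lemma}\label{lem-chain}
A $\gamma$-chain of duration $h>0$ certifies that $\lambda(P)\le(1+\gamma)h^{-1}\log\|x_N\|$. Conversely, every signal on $[0,T]$ gives a $\gamma$-chain of duration $T$ with $x_N=\Phi(T)\one$ and $N\le1+2nT/\gamma$.
\end{lemma}

\begin{proof}
For $t\in[0,1]$, the function $y(t)=x_{s-1}+t(x_s-x_{s-1})$ satisfies $\dot y\ge h_sB_sx_{s-1}\ge h_sB_sy/(1+\gamma)$. By comparison, $\exp(h_sB_s/(1+\gamma))\,x_{s-1}\le x_s$. Holding each $B_s$ for time $h_s/(1+\gamma)$ thus gives a signal with $\|\Phi\|\le\|x_N\|$.

Conversely, the coordinates of $x(t)=\Phi(t)\one$ are nondecreasing and at most $e^T$. Start a new step whenever some coordinate has grown by the factor $1+\gamma$. This happens at most $nT/\log(1+\gamma)\le2nT/\gamma$ times. Taking $h_sB_s$ to be the integral of $A(t)$ over step $s$ gives \eqref{eq-chain}.
\end{proof}

\begin{theorem}\label{th-alg}
Problem~\ref{prob} is in PSPACE for binary data, whether $P$ is given by vertices or by linear inequalities. For unary data and $P$ given by vertices, it is in NP when $m$ is fixed, and in P when $n$ is fixed.
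\end{theorem}

\begin{proof}
After normalization we must separate $\lambda(P)\le\tau-\eps$ from $\lambda(P)\ge\tau+\eps$, where $\tau\in[0,1]$ and $\eps\le1$. Put $\gamma=\eps/10$. Let $T$ be an integer, within a factor $2$ of the bound in Theorem~\ref{th-upper}, that guarantees accuracy $\gamma$. Let $N_0=\lceil1+2nT/\gamma\rceil$, and let $b$ be an integer with $|b\log2-\tau T|\le1$.

The algorithm guesses, one step at a time, a $2\gamma$-chain with at most $N_0$ steps. It accepts if the duration is at least $T-1$ and $\|x_N\|\le2^b$. If it accepts, Lemma~\ref{lem-chain} gives
\[
\lambda(P)\le(1+2\gamma)\frac{\tau T+1}{T-1}<\tau+\eps .
\]

If $\lambda(P)\le\tau-\eps$, then Theorem~\ref{th-upper} and Lemma~\ref{lem-chain} give a $\gamma$-chain of duration $T$ with $N\le N_0$ and $\log\|x_N\|\le\tau T-2$. We round it as follows. Put $\mu=\gamma/(8N_0)$, and for $s\ge1$ replace $x_s$ by a floating-point vector between $(1+\mu)^{s-1}x_s$ and $(1+\mu)^sx_s$. By Carath\'eodory's theorem, $h_sB_s$ is a nonnegative combination of $n^2+1$ vertices, with coefficients summing to $h_s$. Round these coefficients down to multiples of $1/((n^2+1)N_0)$. The result is a $2\gamma$-chain, since $(1+\mu)^2(1+\gamma)\le1+2\gamma$. The duration has dropped by at most $1$ and $\log\|x_N\|$ has grown by at most $1$, so this chain is accepted.

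All mantissas, exponents and coefficients have $O(\log(nT/\eps))$ bits. The vertices have polynomial size in either description of $P$. When $P$ is given by inequalities, the algorithm guesses points of that size and checks that they belong to $P$. As $d\le n$, the number $\log T$ is polynomial in the binary input size. The inequalities \eqref{eq-chain} can be checked in polynomial time: clear denominators, add the terms by decreasing exponent, and stop once a nonzero partial sum dominates the rest. Only the current step has to be stored, so Savitch's theorem \cite{Savitch} places the problem in PSPACE.

For unary data and fixed $m$ or $n$, both $T$ and $N_0$ are polynomial, and the whole chain is a certificate of polynomial size. For fixed $n$ there are only polynomially many configurations (step number, vector, elapsed duration) and polynomially many possible steps. Acceptance is then a reachability question in a graph of polynomial size.
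\end{proof}

By bisection on $\tau$, one can approximate $\lambda(P)$ within $\eps$ in space polynomial in the size of $P$ and in $\log(1/\eps)$. No irreducibility assumption is needed.

\subsection{Two vertices}

\begin{theorem}\label{th-two}
For two integer Metzler matrices written in unary, it is NP-hard to distinguish $\lambda(P)\le-1$ from $\lambda(P)\ge1$. Hence Problem~\ref{prob} with unary data and at most $m$ vertices is NP-complete for every fixed $m\ge2$.
\end{theorem}

\begin{proof}
Take a CNF formula with $r$ variables and $p$ clauses. We define three zero-one matrices on the states $(c,j)$, where $c$ is a clause and $1\le j\le r+1$. For $b\in\{0,1\}$, the matrix $M_b$ fixes $(c,r+1)$. For $j\le r$, it sends $(c,j)$ to zero if the value $b$ of variable $j$ satisfies $c$, and to $(c,j+1)$ otherwise. The matrix $M_2$ sends every state to the sum of all $(c,1)$. In this proof the norm is the maximum column sum, so $\|M_0\|,\|M_1\|\le1$ and $\|M_2\|=p$.

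If $b_1,\dots,b_r$ is a satisfying assignment, then $M_{b_r}\cdots M_{b_1}M_2=0$. If there is none, then some $(c,1)$ survives any given product of $M_0$ and $M_1$, and therefore no product of the three matrices vanishes.

For an integer $L$, consider the modes
\[
A_1=\begin{bmatrix}-L^5I&0&0&0\\ L^5I&-L^3I&0&0\\0&L^3I&-LI&0\\0&0&LI&0\end{bmatrix},\quad
A_2=L\begin{bmatrix}0&M_0&M_1&M_2\\0&-I&0&0\\0&0&-I&0\\0&0&0&-I\end{bmatrix}.
\]
They describe a Markov chain on four sites $X,Y_0,Y_1,Y_2$ that carries a vector. Mode $1$ moves the chain along $X\to Y_0\to Y_1\to Y_2$. Mode $2$ returns it from $Y_b$ to $X$ and multiplies the vector by $M_b$. Each block of $x(t)$ is the expectation of the carried vector times the indicator of the corresponding site. If the formula is unsatisfiable and we start at $X$ with $\one$, the carried vector is always a nonzero nonnegative integer vector. The coordinates of $x(t)$ then sum to at least $1$ under every signal, so $\lambda(P)\ge0$.

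Suppose now that $b_1,\dots,b_r$ satisfies the formula. For $b\in\{0,1,2\}$, apply mode $1$ for time $L^{2b-4}$ and then mode $2$ for time $1$. Except with probability $O(1/L)$, the first phase makes every available jump up to $Y_b$ and none beyond it, and the second returns to $X$. The transition matrix is therefore within $Cp/L$, for an absolute constant $C$, of
\[
\Pi_b:(x,y_0,y_1,y_2)\mapsto\Big(M_bx+\sum_{b'}M_{\max(b,b')}\,y_{b'},\,0,\,0,\,0\Big).
\]
Do this for $b=2,b_1,\dots,b_r$. The product $\Pi_{b_r}\cdots\Pi_{b_1}\Pi_2$ is zero, and each product of consecutive factors in it has norm at most $p$. Expanding the errors, the true transition matrix has norm at most
\[
p\big((1+Cp^2/L)^{r+1}-1\big),
\]
which is below $1/e$ for some $L=O(p^3r)$. The signal has length at most $2(r+1)$, so $\lambda(P)\le-1/(2r+2)$. Replacing $A_i$ by $4(r+1)A_i+I$ completes the reduction.
\end{proof}

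The matrices $M_b$ are a variant of the construction in \cite{TB}. Passing a vector back and forth between copies of the state space is also the mechanism of \cite{SLL}, where each matrix has its own mode. Selecting the matrix by the duration of a phase is what makes two modes sufficient.

\section{Stabilizability for arbitrary polytopes}

The preceding reduction cannot give PSPACE-hardness for unary data, because a vanishing product of exponential length yields only an exponentially small rate. We need a construction in which a no-instance causes growth during a large fraction of the time.

\begin{theorem}\label{th-pspace}
The following promise problems are PSPACE-hard.
\begin{enumerate}[(a)]
\item For any fixed $\eps\in(0,1/2)$: given a normalized polytope by linear inequalities, distinguish $\lambda(P)\le\eps$ from $\lambda(P)\ge1-\eps$.
\item Given integer Metzler vertices written in unary, distinguish $\lambda(P)\le-1$ from $\lambda(P)\ge1$.
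\end{enumerate}
In particular, Problem~\ref{prob} is PSPACE-complete, even for unary data.
\end{theorem}

We use Shamir's interactive proof for quantified Boolean formulas \cite{Shamir}, in the form given by Shen \cite{Shen}. For a closed formula $\Psi$ it has $r$ rounds and a degree bound $D$, both polynomial in the size of $\Psi$, and it can be run over any prime field. In round $j$ the prover sends a univariate polynomial $g_j$ of degree at most $D$ and receives a field element $c_j$, the challenge. A polynomial-time verifier then reads the transcript. The earlier challenges determine a correct polynomial $g_j^*$, also of degree at most $D$. If $\Psi$ is true, sending the $g_j^*$ leads to acceptance for all challenges. If $\Psi$ is false, every accepted transcript has a round in which $g_j\ne g_j^*$ and $g_j(c_j)=g_j^*(c_j)$.

In our setting the controller chooses the challenges too, so we need soundness against dishonest coins. Fix a rational $\eps\in(0,1/16]$ and an integer $q\ge1/\eps$. We consider strings $\xi\in\{1,\dots,q\}^k$ in which certain positions are designated as \emph{coins}. Given a probability distribution on strings, call a prefix of length $i-1$ \emph{predictable} if $i$ is a coin, the prefix has positive probability, and some value of $\xi_i$ has conditional probability at least $1-\eps$. This is a failure of the condition of Santha and Vazirani \cite{SV}. A \emph{literal} $(i,a)$ is the statement $\xi_i=a$.

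\begin{lemma}\label{lem-ip}
From $\Psi$ one can compute in polynomial time a length $k$, a set of coins and a list of forbidden triples of literals with the following properties. Call a string valid if it contains no forbidden triple.
\begin{enumerate}[(i)]
\item If $\Psi$ is true, there is a strategy that chooses each non-coin symbol from the preceding symbols and always produces a valid string.
\item If $\Psi$ is false, then under every distribution the probability that $\xi$ is valid and has no predictable prefix is at most $\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the least $\ell$ with $rD(1-\eps)^\ell\le\eps$. Then $q^\ell$ is polynomial, and we can find a prime field with at least $q^\ell$ elements by trial division. Restrict the challenges to $q^\ell$ field elements, and write each as $\ell$ coins. Let $\xi$ be the transcript, followed by the gate values of a circuit for the verifier whose gates are functions of two symbols. Forbid incorrect gate values and a rejecting output. Property (i) is clear.

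For (ii), condition on a transcript up to some $g_j\ne g_j^*$, and fix one of the at most $D$ roots of $g_j-g_j^*$. The probability that the next $\ell$ symbols spell this root without passing through a predictable prefix is at most $(1-\eps)^\ell$. Sum over the roots and the rounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-pspace}]
\emph{Construction.} There is a parameter $y_{i,a}\ge0$ for each literal. Let $Y$ be the polytope defined by $\sum_ay_{i,a}=1$ for all $i$. Its vertices correspond to the strings. We describe a nonnegative matrix $B(y)$, with zero diagonal, by its weighted graph.

A \emph{track} is a directed path with $L$ edges of weight $1$. There is a \emph{main track}, whose last state is the \emph{hub}, and a track $C_{i,a}$ for every coin $i$ and value $a$. The other edges are \emph{links}, and the weight of a link is $\delta$ times its label.
\begin{enumerate}
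\item Links labelled $y_{i,a}$ lead to the start of $C_{i,a}$, from the hub and from the end of $C_{i,a}$.
\item For each literal $(j,c)$ there is a state $o_{j,c}$. Links labelled $y_{j,c}$ lead to it from the hub and from every state of every $C_{i,a}$ with $i>j$. A link labelled $\sum_{c'\ne c}y_{j,c'}$ leads from it to the start of the main track.
\item For each forbidden triple, a path of three links, labelled by its literals, leads from the hub through two new states to the start of the main track.
\end{enumerate}
Entering $C_{i,a}$ can be seen as a bet that $\xi_i=a$. It pays as long as it is right, and it can be withdrawn only after an earlier symbol has changed.

Let $n$ be the number of states and $\delta=\eps/n$, so that $\|B(y)\|\le1+\eps$ on $Y$. Since $n$ is linear in $L$, we can choose $L$ of polynomial size with
\begin{equation}\label{eq-kappa}
\kappa:=3+3\log(2q/\delta)+2\log(eL)\le\eps L .
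\end{equation}

\emph{If $\Psi$ is true, then $\lambda(B(Y))\le(1+\eps)/q$.}
Let $V_i$ be the set of states outside the tracks $C_{j,a}$ with $j\le i$. For a prefix $v$ of length $i$ that follows the strategy, let $\lambda(v)$ be the best rate of the principal submatrices on $V_i$, when the modes are the valid strings extending $v$. We prove $\lambda(v)\le(1+\eps)/q$ by downward induction on the length of $v$. The empty prefix gives the assertion.

If $v$ has length $k$, the graph on $V_k$ is acyclic, because no $o_{j,c}$ has both an incoming and an outgoing link and no forbidden path is complete. Hence $\lambda(v)=0$.

Let $v$ have length $i-1$. If $i$ is not a coin, then $V_{i-1}=V_i$ and we append the symbol given by the strategy. If $i$ is a coin, take an optimal signal $w_a$ of length $T$ for each prefix $va$, and let $w=w_1\cdots w_q$. The symbols at positions $j<i$ are constant during $w$, so no walk in the graph of $w$ passes through an $o_{j,c}$ with $j<i$. Every strongly connected component on $V_{i-1}$ therefore lies in $V_i$ or in a single $C_{i,a}$. On $V_i$, the transition matrix has norm at most $e^{(1+\eps)T+o(T)}$ by induction. The same bound holds on $C_{i,a}$: the signal $w_a$ contributes at most $e^{(1+\eps)T}$, and during the others the matrix is a fixed nilpotent one. By block triangularity, the spectral radius on $V_{i-1}$ obeys this bound too. Since $|w|=qT$, letting $T\to\infty$ completes the induction.

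\emph{If $\Psi$ is false, every signal grows fast.}
Divide time into unit \emph{slots}, and call a slot \emph{full} if the integral of $\sum_ay_{i,a}$ over it is at least $1/2$ for every $i$. We show that every bounded signal $y(t)\ge0$ made of $T$ full slots satisfies
\begin{equation}\label{eq-sound}
\log\|\Phi(T)\|\ge(1-3\eps)T-\eps L .
\end{equation}

For slot $s$, choose a string $\xi(s)$ such that each $y_{i,\xi_i(s)}$ has integral at least $1/(2q)$ over the slot. Define predictability by the empirical distribution of $\xi(1),\dots,\xi(T)$. Call a slot \emph{bad} if its string is valid and has no predictable prefix, or if its shortest predictable prefix is not followed by the predicted value. The first kind has frequency at most $\eps$ by Lemma~\ref{lem-ip}. So does the second, because different shortest predictable prefixes define disjoint events. There are thus at most $2\eps T$ bad slots.

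We move a token through the graph, starting at the hub and stopping at time $T$. For the purpose of the rules, put $\xi(s)=\xi(T)$ for $s>T$. To \emph{run} a track is to advance along it at one edge per slot. When the token is at the hub at the start of slot $s$, it follows the first rule that applies.
\begin{enumerate}[(1)]
\item If the slot is bad, it waits.
\item If $\xi_j(s')\ne\xi_j(s)$ for some $j$ and some $s'\in\{s+1,s+2\}$, it moves to $o_{j,\xi_j(s)}$ in slot $s$ and to the main track in slot $s'$. It then runs the main track.
\item If $\xi(s)$ has no predictable prefix, then $\xi(s)$ is invalid. The token crosses the path of a forbidden triple in slots $s,s+1,s+2$, and runs the main track.
\item Otherwise let $v$, of length $i-1$, be the shortest predictable prefix of $\xi(s)$, and let $a=\xi_i(s)$ be the predicted value. Let $s^*+1$ be the first later slot whose string does not extend $v$, with $s^*=\infty$ if there is none. The token enters $C_{i,a}$ in slot $s$ and runs it. Whenever it reaches the end, it waits for a slot that is not bad, takes the link back to the start in that slot, and runs again. In slot $s^*$ it interrupts this and moves to $o_{j,v_j}$, where $j<i$ and $\xi_j(s^*+1)\ne v_j$. It enters the main track in slot $s^*+1$ and runs it.
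\end{enumerate}

By \eqref{eq-mono}, a wait has weight at least $1$, and each link used has weight at least $\delta/(2q)$. A run of $t$ slots, with $1\le t\le L$, has weight at least $t^t/t!\ge e^t/(eL)$ between its endpoints, as one sees from the exponential of the track alone. The product of all these weights is a lower bound for an entry of $\Phi(T)$.

Cut the journey after every completed run of $L$ slots. This gives at most $T/L+1$ parts. Each part contains at most two runs, and at most three slots spent neither running nor waiting in a bad slot. Hence
\[
\log\|\Phi(T)\|\ge(1-2\eps)T-(T/L+1)\kappa,
\]
and \eqref{eq-sound} follows from \eqref{eq-kappa}.

\emph{Proof of (a).} On $Y$ all slots are full. The polytope $B(Y)/(1+\eps)$ is normalized. Its best rate is at most $\eps$ if $\Psi$ is true, and at least $1-4\eps$ if $\Psi$ is false. Each $y_{j,c}$ is a fixed multiple of a matrix entry, so this polytope is described by polynomially many linear inequalities. As $\eps$ can be any small rational constant, (a) follows.

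\emph{Proof of (b).} Take $\eps=1/16$, and enlarge $Y$ to the simplex
\[
Y'=\Big\{y\ge0:\ \sum_{i,a}y_{i,a}=k\Big\},
\]
which has only $kq$ vertices. Put $f_i(y)=1-\sum_ay_{i,a}\le1$. Let $A(y)$ be block diagonal, with the block $B(y)$ and the blocks
\[
D_i(y)=\begin{bmatrix}\Lambda f_i(y)-1&1\\1&-1\end{bmatrix},\qquad i=1,\dots,k,
\]
where $\Lambda=O(k)$ is an integer with $\Lambda/2-2-2\log\Lambda\ge2k/\eps$. On $Y$ the transition matrices of the $D_i$ have norm $1$. So $\lambda(A(Y'))\le1/4$ if $\Psi$ is true.

Suppose $\Psi$ is false, and consider $T$ slots of any signal in $Y'$. In each slot, the weight from the second state of $D_i$ to itself is at least $e^{-1}$. If $f_i$ has integral more than $1/2$ over the slot, this weight is at least $e^{-1}\Lambda^{-2}e^{\Lambda/2-2}\ge e^{-1+2k/\eps}$. To see this, count only the paths that jump to the first state in the first $1/\Lambda$ of the slot and jump back in the last $1/\Lambda$.

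If more than $\eps T$ slots are not full, one index $i$ accounts for at least $\eps T/k$ of them, and its block has norm at least $e^T$. Otherwise we delete those slots, which can only decrease the transition matrix of $B$, and apply \eqref{eq-sound}. It follows that $\lambda(A(Y'))\ge(1-3\eps)(1-\eps)\ge3/4$. At the vertices of $Y'$, the matrices $\delta^{-1}(4A(y)-2I)$ have integer entries of polynomial magnitude, and they satisfy (b). Completeness follows from Theorem~\ref{th-alg}.
\end{proof}

Interactive proofs have been used before to show that approximation problems are PSPACE-hard \cite{CFLS}. System \eqref{eq-sys}, however, has no randomness and no opponent, and the whole signal is chosen in advance. In the reduction, probabilities are replaced by fractions of time, and the order of the moves by the order of the time scales.

\section{Comparison with the other continuous-time problems}\label{sec-others}

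The other three continuous-time questions of \cite{VJ} ask for the sign of the smallest spectral abscissa in $P$, of the largest one, and of the worst switching rate $\hat\lambda(P)$. The last is defined like $\lambda(P)$, with a maximum over signals. We pose each with a margin, as in Problem~\ref{prob}.

\begin{proposition}
For Metzler vertices, a margin and unary data, stabilizability with fixed uncertainty is in NP, and both stability problems are in coNP.
\end{proposition}

\begin{proof}
For fixed uncertainty, the certificate is a Hurwitz or non-Hurwitz matrix of $P$, checked by the Routh--Hurwitz test. Polynomially many bits of its convex weights suffice, by Ostrowski's bound on the perturbation of eigenvalues.

For switching, normalize $P$ and suppose $\hat\lambda(P)\ge\tau+\eps$ with $\tau\in[0,1]$. The certificate is a product of factors $I+h_sB_s$, with $B_s\in P$, that has a diagonal entry larger than $e^{\tau h}$, where $h=\sum_sh_s$. By \eqref{eq-mono}, such a product implies $\hat\lambda(P)>\tau$.

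To find a short one, put $\gamma=\eps/10$ and take a worst signal of large length $T$. Cut it as in Lemma~\ref{lem-chain}, and also at integer times, into at most $4nT/\gamma$ steps. Then $x_s\le(I+(1+\gamma)h_sB_s)\,x_{s-1}$. The product of these factors has duration $h=(1+\gamma)T$ and norm at least $e^{\tau h+8\gamma T}$. Group the factors into blocks of $\lceil4n(1+\log n)/\gamma^2\rceil$, and choose the best sequence of states at the block boundaries, at a loss of a factor $n$ per block. Along this sequence,
\[
\sum_{\text{blocks}}\big(\log(\text{entry})-\tau\cdot\text{duration}-1\big)\ge7\gamma T-O(1).
\]
The sequence decomposes into simple cycles and one simple path, whose contribution is bounded above independently of $T$. So some cycle, which has at most $n$ blocks, has a positive sum. Its product has a diagonal entry larger than $e^{\tau h+1}$, where $h$ is now its own duration. The slack allows us to round the coefficients up to polynomially many bits and to check the inequality numerically.
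\end{proof}

Unless NP${}={}$PSPACE, Problem~\ref{prob} with unary data therefore has no polynomial-time many-one reduction to any of these three problems.

\section{Conclusion}

For positive systems in continuous time, the number of vertices controls both the length of a good switching cycle and the cost of deciding whether one exists. With a margin and unary data, stabilizability is NP-complete for any fixed bound $m\ge2$ on the number of vertices, and PSPACE-complete without such a bound. This contains the hardness assertion of the conjecture in \cite{VJ}. We have not addressed its second assertion, which concerns one particular family of matrices.

Two quantitative questions remain. The worst-case exponent of $1/\eps$ in the period lies between $m-1$ and $2m+1$, and we do not know its exact value. Also, the gap in Theorem~\ref{th-pspace}(b) is only inverse polynomial after normalization. It would be interesting to know whether the optimal gap of part~(a) holds for polytopes given by their vertices, or whether the two descriptions of a polytope differ in this respect.

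\begin{thebibliography}{99}\small

\bibitem{BCV} F.~Blanchini, P.~Colaneri, and M.~E. Valcher. Switched positive linear systems. \emph{Foundations and Trends in Systems and Control}, 2:101--273, 2015.

\bibitem{CD} T.~Colcombet and L.~Daviaud. Approximate comparison of functions computed by distance automata. \emph{Theory of Computing Systems}, 58:579--613, 2016.

\bibitem{CDZ} T.~Colcombet, L.~Daviaud, and F.~Zuleger. Size-change abstraction and max-plus automata. In \emph{Proc.\ MFCS}, 2014.

\bibitem{CFLS} A.~Condon, J.~Feigenbaum, C.~Lund, and P.~Shor. Random debaters and the hardness of approximating stochastic functions. \emph{SIAM Journal on Computing}, 26:369--400, 1997.

\bibitem{DGM} L.~Daviaud, P.~Guillon, and G.~Merlet. Comparison of max-plus automata and joint spectral radius of tropical matrices. In \emph{Proc.\ MFCS}, 2017. Numbering as in arXiv:1612.02647.

\bibitem{GLP} N.~Guglielmi, L.~Laglia, and V.~Protasov. Polytope Lyapunov functions for stable and for stabilizable LSS. \emph{Foundations of Computational Mathematics}, 17:567--623, 2017.

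\bibitem{GO} L.~Gurvits and A.~Olshevsky. On the NP-hardness of checking matrix polytope stability and continuous-time switching stability. \emph{IEEE Transactions on Automatic Control}, 54:337--341, 2009.

\bibitem{HCMB} E.~Hernandez-Vargas, P.~Colaneri, R.~Middleton, and F.~Blanchini. Discrete-time control for switched positive systems with application to mitigating viral escape. \emph{International Journal of Robust and Nonlinear Control}, 21:1093--1111, 2011.

\bibitem{JM} R.~M. Jungers and P.~Mason. On feedback stabilization of linear switched systems via switching signal control. \emph{SIAM Journal on Control and Optimization}, 55:1179--1198, 2017.

\bibitem{SV} M.~Santha and U.~V. Vazirani. Generating quasi-random sequences from semi-random sources. \emph{Journal of Computer and System Sciences}, 33:75--87, 1986.

\bibitem{Savitch} W.~J. Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{Journal of Computer and System Sciences}, 4:177--192, 1970.

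\bibitem{Shamir} A.~Shamir. IP = PSPACE. \emph{Journal of the ACM}, 39:869--877, 1992.

\bibitem{Shen} A.~Shen. IP = PSPACE: simplified proof. \emph{Journal of the ACM}, 39:878--880, 1992.

\bibitem{SLL} I.~O. Shevchenko, J.~Liu, and X.~Liu. Uniform stability of continuous-time switched linear systems is undecidable. arXiv:2612.44214.

\bibitem{Simon} I.~Simon. Factorization forests of finite height. \emph{Theoretical Computer Science}, 72:65--94, 1990.

\bibitem{TB} J.~N. Tsitsiklis and V.~D. Blondel. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard---when not impossible---to compute and to approximate. \emph{Mathematics of Control, Signals, and Systems}, 10:31--40, 1997.

\bibitem{VJ} N.~Vlassis and R.~M. Jungers. Polytopic uncertainty for linear systems: New and old complexity results. \emph{Systems \& Control Letters}, 67:9--13, 2014. arXiv:1310.1930.

\end{thebibliography}

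\end{document}
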